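\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\title[Learning Theory beyond the Arithmetic Hierarchy]{Learning Theory beyond the Arithmetic Hierarchy: Proper Behaviorally Correct Learning with Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Inductive Inference, Proper Learning, Index Sets, Analytical Hierarchy}
\subjclass[2020]{Primary 03D80, 68Q32}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\upto}{\mathbin{\upharpoonright}}
\newcommand{\N}{\mathbb N}
\newcommand{\ct}{\operatorname{content}}
\newcommand{\cat}{{}^\frown}
\newcommand{\PBCL}{\mathrm{PBCL}}
\newcommand{\CBCL}{\mathrm{CBCL}}
\newcommand{\IBCL}{\mathrm{IBCL}}

\begin{document}

\begin{abstract}
A learner for a uniformly computably enumerable (u.c.e.) family is \emph{proper} if its hypotheses are positions in the given listing of the family. Let $\sim$ be any equivalence relation on the c.e.\ sets that identifies finite variants and separates three nested c.e.\ sets $\emptyset\subseteq C\subseteq Q$. We prove that the index set of the families that a computable proper learner can learn from text, behaviorally correctly up to $\sim$, is $\Pi^1_1$-hard. It is $\Pi^1_1$-complete if $\sim$ is arithmetic. For learning up to finite variants, $\Pi^1_1$-completeness also holds for uniformly computable families, and for u.c.e.\ families when the learner may use arbitrary codes of members. These criteria therefore have no $\Sigma^1_1$ characterization, and learning from all hyperarithmetic texts does not imply learnability. In contrast, the index set is $\Sigma^0_5$ when the number of errors has a fixed bound, and when $\sim$ only separates finite sets from infinite sets.
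\end{abstract}

\maketitle

In the model of Gold \cite{gold}, a machine reads an enumeration, or \emph{text}, of an unknown computably enumerable (c.e.) set and outputs a sequence of hypotheses about it. The machine must succeed on every text. Learnability is thus defined by a quantifier over the continuum, and on its face it is a $\Pi^1_1$ property of a family. The basic structure theorems of the subject remove this quantifier. Blum and Blum \cite{bb} replace texts by finite locking sequences, and Angluin \cite{angluin} replaces both texts and learners by finite tell-tale sets.

Beros \cite{beros} measured what remains. Among uniformly c.e.\ (u.c.e.) families, the index sets for TxtFin-, TxtEx-, TxtBC- and TxtEx$^*$-learning are complete at the levels $\Sigma^0_3$, $\Sigma^0_4$, $\Sigma^0_5$ and $\Sigma^0_5$. The bound for TxtBC rests on his theorem that $\Delta^0_2$ texts suffice to witness unlearnability. Vacillatory criteria were later placed at the fourth and fifth levels \cite{beros2}. The last two criteria on Beros's list relax Gold's in different ways. Behaviorally correct (TxtBC) learning lets the hypotheses change forever, provided almost all are correct. Anomalous (TxtEx$^*$) learning lets the final hypothesis make finitely many errors. The criterion TxtBC$^*$ allows both \cite{cl,ow}.

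We consider this combination for \emph{proper} learners, whose hypotheses are positions in the given listing of the family. This is the format of Angluin's theorem. We show that here the quantifier over texts cannot be removed, and that it hardly matters which notion of approximation is chosen. Call an equivalence relation on the c.e.\ sets a \emph{tolerance} if it identifies finite variants. Our results are the following.

\begin{enumerate}
\item If a tolerance separates three nested c.e.\ sets $\emptyset\subseteq C\subseteq Q$, then proper behaviorally correct learnability up to that tolerance is $\Pi^1_1$-hard for u.c.e.\ families (Theorem \ref{main}). No definability of the tolerance is assumed. In particular, the problems for finite difference, for difference of density zero and for Turing equivalence are $\Pi^1_1$-complete.
\item For finite difference, the problem is $\Pi^1_1$-complete already for uniformly computable families. For u.c.e.\ families it remains $\Pi^1_1$-complete if the learner may output arbitrary codes of members, so that the listing plays no role (Theorem \ref{star}).
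\item The problem is $\Sigma^0_5$ if the number of errors has a fixed bound. It is also $\Sigma^0_5$ for the tolerance whose two classes are the finite and the infinite sets (Section \ref{arith}). Among tolerances in which the finite sets form a class, this is the only one whose problem is not $\Pi^1_1$-hard.
\end{enumerate}

It follows that the criteria in (1) and (2) have no analog of the theorems of Angluin, of Blum and Blum, or of Beros (Corollary \ref{cons}). For example, there is a u.c.e.\ family, each member of which is finite, cofinite or a finite variant of the even numbers, that one machine properly TxtBC$^*$-learns from all hyperarithmetic texts and that no machine properly TxtBC$^*$-learns from all texts.

The closest earlier results point the other way. If hypotheses may lie outside the family, TxtBC$^*$-learnability of uniformly computable families does have a tell-tale characterization; see Baliga, Case and Jain \cite{bcj} and Lange, Grieser and Zeugmann \cite{lgz}. A condition of the same kind characterizes language generation with approximate breadth, where hypotheses must be cofinite subsets of the target \cite{cp,kmv}. Our theorem on uniformly computable families covers this one-sided requirement for computable proper learners. Restrictions on the hypothesis space are studied in \cite{jsy,lzz}. Learning up to an arbitrary equivalence relation was introduced, with syntactic convergence, by Cipriani, Ritter and San Mauro \cite{crs}, and we borrow the word tolerance from them. A $\Pi^1_1$-completeness theorem for a different model, in which Borel equivalence relations on Polish spaces are learned, appears in \cite{rss}.

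The proofs share one idea. We put into the family a separate hypothesis $H_\zeta$ for every string $\zeta$, so that the intended learner simply outputs $H_\sigma$ on input $\sigma$. Any other learner is forced to use these hypotheses too, although on input $\sigma$ it may choose some other $H_\zeta$. We then spoil a set of hypotheses arranged like a given tree. The intended learner meets infinitely many spoiled hypotheses only along a path through the tree, while any path yields a text on which the other learner meets infinitely many. Section \ref{plant} constructs this arrangement.

\section{Preliminaries}

We follow \cite{rogers,soare} for computability theory. A number $e$ codes the u.c.e.\ family $\mathcal F=(F_0,F_1,\ldots)$ with $F_i=\{x:\langle i,x\rangle\in W_e\}$, and $i$ is a \emph{position} of $F_i$. An \emph{indexed family} is a uniformly computable one, given by an index for its characteristic function. We write $X=^aY$ if $|X\triangle Y|\le a$, and $X=^*Y$ if $X\triangle Y$ is finite. The halting set is $K$.

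Finite objects are identified with their codes. For strings, $\sigma\preceq\tau$ means that $\tau$ extends $\sigma$, and an \emph{antichain} is a set of pairwise incomparable strings. The set of entries of $\sigma$ is $\ct(\sigma)$, and $\sigma$ is \emph{over} $L$ if $\ct(\sigma)\subseteq L$. A \emph{text} for $L$ is a function from $\N$ onto $L$. The empty set has no texts and imposes no requirement. A \emph{learner} is a total computable function from strings to numbers.

\begin{Definition}
Let $R$ be a binary relation on c.e.\ sets. Call $H$ \emph{correct} for $L$ if $R(H,L)$ holds.
\begin{enumerate}
\item $M$ \emph{properly TxtBC$^R$-learns} $\mathcal F$ if, for every text $T$ for a member $L$ of $\mathcal F$, the set $F_{M(T\upto n)}$ is correct for $L$ for almost all $n$.
\item $M$ \emph{class-preservingly TxtBC$^R$-learns} $\mathcal F$ if every $W_{M(\sigma)}$ is a member of $\mathcal F$ and, for every text $T$ for a member $L$, the set $W_{M(T\upto n)}$ is correct for $L$ for almost all $n$.
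\end{enumerate}
We say that $M(\sigma)$ \emph{names} $F_{M(\sigma)}$ in the first case and $W_{M(\sigma)}$ in the second.
\end{Definition}

\begin{Definition}
$\PBCL(R)$ and $\CBCL(R)$ are the sets of codes of u.c.e.\ families that are, respectively, properly and class-preservingly TxtBC$^R$-learnable. $\IBCL(R)$ is the set of indices of indexed families that are properly TxtBC$^R$-learnable.
\end{Definition}

Let $M_e(\sigma)=\varphi_e(\tau)$ for the longest $\tau\preceq\sigma$ on which $\varphi_e$ halts within $|\sigma|$ steps, and let $M_e(\sigma)=0$ if there is no such $\tau$. These learners are uniformly computable. If $\varphi_e$ is total and $M_e$ errs infinitely often on a text, then so does $\varphi_e$. It therefore suffices to diagonalize against the $M_e$.

A property of strings is \emph{dense over $L$} if every string over $L$ has an extension over $L$ with the property. If $L\neq\emptyset$, some text for $L$ then has infinitely many initial segments with the property.

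We use two classical facts due to Kleene; see \cite[Chapter 16]{rogers}. Trees are subtrees of $\N^{<\N}$, and paths are infinite.

\begin{Theorem}[Kleene]\label{kleene}
There is a uniformly computable sequence of trees $S_n$ such that $\{n:S_n\text{ has no path}\}$ is $\Pi^1_1$-complete. There is a computable tree that has a path but no hyperarithmetic path.
\end{Theorem}

The upper bound for our completeness results comes straight from the definitions.

\begin{Theorem}\label{upper}
If $R$ is arithmetic as a relation on codes, then $\PBCL(R)$, $\CBCL(R)$ and $\IBCL(R)$ have $\Pi^1_1$ descriptions.
\end{Theorem}

\begin{proof}
Each definition has the form $(\exists e)(\forall T)\,\psi$ with $\psi$ arithmetic, and $\Pi^1_1$ is closed under number quantifiers.
\end{proof}

\section{The Arithmetic Cases}\label{arith}

When errors have finite witnesses that can be recognized in the limit, a learner can search for a maximal chain of its own errors and continue from the end of that chain. The next lemma adapts the proof of \cite[Theorem 4.1]{beros}. For TxtBC itself, the resulting independence of the order of the data is known; see \cite{dk}.

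Given a nonempty set $L$, a statement holds \emph{for all large $(D,t)$} if there are a finite $D_0\subseteq L$ and a $t_0$ such that it holds whenever $D$ is finite, $D_0\subseteq D\subseteq L$ and $t\ge t_0$.

\begin{Lemma}\label{chain}
Let $M$ be a learner and $\theta(h,w,D,t)$ a computable predicate. There is a computable function $\pi$, assigning to each nonempty finite $D$ and each $t$ a string with content $D$, with the following property.

Let $L\ne\emptyset$ be such that, for all $h$ and $w$, the truth value of $\theta(h,w,D,t)$ is constant for all large $(D,t)$. Call $h$ \emph{bad}, with witness $w$, if that value is true. Suppose that on each text for $L$ the output of $M$ is bad only finitely often. Then, for all large $(D,t)$, $M$ has no bad output on any extension of $\pi(D,t)$ over $L$.
\end{Lemma}

\begin{proof}
Let $\tau_0$ be empty. Given $\tau_n$, let $(\tau_{n+1},w)$ be the least pair such that $\tau_n\prec\tau_{n+1}$, $L\cap[0,n]\subseteq\ct(\tau_{n+1})\subseteq L$, and $M(\tau_{n+1})$ is bad with witness $w$. By the assumption on $M$, this sequence has a last term $\tau_m$.

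To compute $\pi(D,t)$, run the same recursion with $D$ in place of $L$, testing witnesses by $\theta(\cdot,\cdot,D,t)$ and considering only pairs with code at most $t$. Append a list of $D$ to the last string obtained. The first $m$ steps depend on finitely many pairs, so for all large $(D,t)$ they agree with the true recursion. Then $\pi(D,t)$ properly extends $\tau_m$ and contains $L\cap[0,m]$. Since $\tau_{m+1}$ does not exist, the conclusion follows.
\end{proof}

\begin{Theorem}\label{bounded}
For each $a\in\N$, the sets $\PBCL(=^a)$, $\CBCL(=^a)$ and $\IBCL(=^a)$ have $\Sigma^0_5$ descriptions.
\end{Theorem}

\begin{proof}
Let $\theta(h,w,D,t)$ say that $w$ is a set of $a+1$ numbers on which $D$ differs from the stage $t$ approximation to the set named by $h$. The bad numbers are exactly the incorrect hypotheses. If $M$ learns $\mathcal F$, then by Lemma \ref{chain} the learner $N(\sigma)=M(\pi(\ct(\sigma),|\sigma|))$, taken to agree with $M$ on the empty string, has the following property. For every nonempty $F_i$ there are a finite $D\subseteq F_i$ and a $t$ such that $N(\sigma)$ is correct whenever $D\subseteq\ct(\sigma)\subseteq F_i$ and $|\sigma|\ge t$.

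Conversely, a learner with this property succeeds on every text. Since $=^a$ is $\Pi^0_2$, the property is $\Pi^0_4$. So is the statement that every output of $N$ codes a member of $\mathcal F$. Quantifying over $N$ gives the result.
\end{proof}

Write $X\approx Y$ if $X$ and $Y$ are both finite or both infinite.

\begin{Theorem}\label{two}
$\PBCL(\approx)$ has a $\Sigma^0_5$ description.
\end{Theorem}

\begin{proof}
We claim that $\mathcal F$ is properly TxtBC$^\approx$-learnable if and only if there is a computable function $f(D,n)$, defined for all nonempty finite $D$ and all $n$, such that:
\begin{enumerate}
\item if $D$ is a member of $\mathcal F$, then some $F_{f(D,n)}$ is finite;
\item every infinite member $L$ has a finite subset $D_0$ such that $F_{f(D,n)}$ is infinite for all $n$ whenever $D_0\subseteq D\subseteq L$.
\end{enumerate}
This condition is $\Sigma^0_5$.

Given a successful learner $M$, apply Lemma \ref{chain} to the predicate $|F_{h,t}|\le w$. Let $f(D,n)$ be the output of $M$ on $\pi(D,|D|)$ followed by $n$ copies of $\min D$. Then (1) holds because $M$ learns the finite members, and (2) holds by the lemma.

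Given $f$, on input $\sigma$ with content $D$ output $f(D,n)$, where $n\le|\sigma|$ minimizes $n+|F_{f(D,n),|\sigma|}|$. This succeeds on infinite members by (2). On a finite member the minimum stays bounded by (1), so eventually only finite sets are named.
\end{proof}

\section{Placing Errors Along a Tree}\label{plant}

This section proves the combinatorial lemma behind all of our lower bounds. In the applications, a pair $(\sigma,\zeta)$ records that the opposing learner names $H_\zeta$ on input $\sigma$, and $E$ is the set of $\zeta$ for which $H_\zeta$ is spoiled. All strings in the next definition are over a fixed infinite c.e.\ set $L$.

\begin{Definition}
A set of strings is \emph{wide} if it contains arbitrarily large finite antichains. For a set $P$ of pairs of strings, let
$$P[\rho]=\{\zeta:(\exists\sigma\succeq\rho)\,((\sigma,\zeta)\in P)\}.$$
$P$ is \emph{rich above $\rho$} if $P[\rho']$ is wide for every $\rho'\succeq\rho$.
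\end{Definition}

\begin{Lemma}\label{planting}
Let $A$ be an oracle, $L$ an infinite c.e.\ set, $P$ an $A$-c.e.\ set of pairs of strings over $L$, and $S$ a computable tree. Uniformly in indices for $L$, $P$ and $S$, there is a $\Pi^0_2(A)$ set $E$ of strings over $L$ such that:
\begin{enumerate}
\item If an infinite sequence $T$ has infinitely many initial segments in $E$, then $S$ has a path computable in $T\oplus A''$.
\item If $S$ has a path and $P$ is rich above some string, then some text for $L$ has infinitely many initial segments $\sigma$ such that $(\sigma,\zeta)\in P$ for some $\zeta\in E$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Using a computable bijection, we assume $L=\N$. For a set $U$ of pairs and a string $\xi$, let $U-\xi=\{(\sigma,\zeta)\in U:\xi\not\preceq\zeta\}$. We begin with a pigeonhole principle.

\medskip
\noindent$(\dagger)$ \emph{If $U$ is rich above $\rho$ and $\Xi$ is an antichain, then there is a $\rho'\succeq\rho$ such that $U-\xi$ is rich above $\rho'$ for all but at most one $\xi\in\Xi$.}
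\medskip

If $\rho$ itself does not work, there are $\xi_0\in\Xi$ and $\rho'\succeq\rho$ such that $(U-\xi_0)[\rho']$ is not wide. A union of two sets is wide only if one of them is. Hence, for each $\rho''\succeq\rho'$, the extensions of $\xi_0$ in $U[\rho'']$ form a wide set. None of them extends another member of $\Xi$, which proves $(\dagger)$.

\medskip
\textbf{States:} Fix a computable list $\eta_0,\eta_1,\ldots$ of $\N^{<\N}$ without repetitions, in which each node appears after its proper initial segments. An \emph{$n$-state} consists of pairs $(\sigma_1,\zeta_1),\ldots,(\sigma_n,\zeta_n)$ and strings $\rho_0,\ldots,\rho_n$. It determines, for $i\le n$, the set
$$P_i=\{(\sigma,\zeta)\in P:\text{ for } 1\le m\le n,\text{ if }\zeta_m\preceq\zeta\text{ then }\eta_m\preceq\eta_i\}.$$
The state is \emph{good} if each $P_i$ is rich above $\rho_i$. This is a $\Pi^0_2(A)$ condition, so $A'$ can enumerate the states that are not good, finitely many at each stage. A state is \emph{refuted} once it has been so enumerated.

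Given an $n$-state, let $\eta_j$ be the parent of $\eta_{n+1}$ and let $G=P_j[\rho_j]$. Any $\zeta\in G$, together with any strings $\rho_i'\succeq\rho_i$ for $i\le n$, determines a \emph{successor} state as follows. Keep the old pairs and put $\zeta_{n+1}=\zeta$. Let $\sigma_{n+1}$ be the first $\sigma\succeq\rho_j$ found with $(\sigma,\zeta)\in P$. The strings of the successor are $\rho'_0,\ldots,\rho'_n$ and
$$\rho'_{n+1}=\sigma_{n+1}\cat\langle0,\ldots,n\rangle.$$
The sets determined by the successor are $P_0-\zeta,\ldots,P_n-\zeta$ and, in place $n+1$, the old $P_j$. Since $\rho'_{n+1}\succeq\rho_j$, a successor of a good state is good provided that $P_i-\zeta$ is rich above $\rho'_i$ for each $i\le n$.

\medskip
\textbf{Plans:} To make $E$ co-c.e.\ in $A'$ we need an infinite supply of good choices for $\zeta$. A \emph{plan} for an $n$-state consists of strings $\rho_i'\succeq\rho_i$ for $i\le n$, together with either a string $\xi$ or a number $b$. In the first case it \emph{offers} the members of $G$ that extend $\xi$. In the second it offers the $\preceq$-maximal members of $G$ with code greater than $b$. Whether a plan offers a string is decidable in $A'$. A plan is \emph{sound} if it offers infinitely many strings and each of them, with the $\rho'_i$ of the plan, determines a good successor.

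We claim that every good state has a sound plan. Call a string \emph{large} if infinitely many members of $G$ extend it.

\textit{Case 1:} There is an antichain of $n+2$ large strings. Apply $(\dagger)$ to this antichain for each of $P_0,\ldots,P_n$, obtaining $\rho'_0,\ldots,\rho'_n$. Some member $\xi$ is exceptional for none of them. If $\zeta\succeq\xi$ then $P_i-\zeta\supseteq P_i-\xi$, so the plan with this $\xi$ is sound.

\textit{Case 2:} Otherwise, since $G$ is wide, its members that are not large form a wide set. Each of them has a maximal extension in $G$. The maximal members of $G$ therefore form an infinite antichain. Apply $(\dagger)$ to this antichain for each $P_i$, and let $b$ exceed the codes of the exceptions. The resulting plan is sound.

\medskip
\textbf{Construction:} We work with oracle $A'$. Level $n$ may hold an $n$-state. If $n\geq1$, it holds this state together with a plan for the state at level $n-1$, and it keeps a list of rejected plans. To \emph{reset} a level is to erase all of these data.

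\textbf{Stage $t$:} Level $0$ holds the least $0$-state not yet refuted. If this has changed, reset all other levels and end the stage. Otherwise, look for the least $n\ge1$ such that all lower levels hold states and one of the following applies.
\begin{enumerate}
\item[(a)] The string with code $t$ is offered by a plan for the state at level $n-1$ that has code at most $t$, is not rejected at level $n$, and is smaller than the plan held at level $n$, if there is one.
\item[(b)] The state held at level $n$ has been refuted.
\end{enumerate}
If (a) applies, level $n$ takes the least such plan and \emph{adopts} the string with code $t$, replacing its state by the corresponding successor. If only (b) applies, it rejects its plan and gives up the plan and the state. In both cases, reset all higher levels.

Let $E$ consist of the strings that are adopted by a level $n$ with $\eta_n\in S$ and are never given up. A string can be adopted only at the stage equal to its code. Hence $E$ is $\Pi^0_1(A')$, that is, $\Pi^0_2(A)$.

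\medskip
\textbf{Verification:} If a level holds a state permanently, then so do all lower levels. Write $(\sigma_n,\zeta_n)$ for the permanent pair of level $n$, when it exists. By the definition of a successor,
$$m<n\text{ and }\zeta_m\preceq\zeta_n\quad\Longrightarrow\quad\eta_m\prec\eta_n.$$
Suppose $I=\{n:\zeta_n\in E\text{ and }\zeta_n\prec T\}$ is infinite. For $m\in I$ we have $\eta_m\prec\eta_n$ for almost all $n\in I$. The nodes $\eta_n$ with $n\in I$ thus form an infinite chain in $S$. As $I$ is computable in $T\oplus A''$, this proves (1).

For (2), we show that every level settles on a good state. Level $0$ does, because $P$ is rich above some string. Suppose the levels below $n$ have settled, and let $p$ be a sound plan for the state at level $n-1$. After the last reset of level $n$, the plan $p$ is never rejected, and from some stage on no smaller plan is newly rejected. At a later stage $t\geq p$, the plan $p$ offers the string with code $t$. From then on level $n$ holds a plan at most $p$, which it can exchange only for a smaller one. So it settles. Its final state is never refuted and is therefore good.

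Now let $\eta_{n_1}\prec\eta_{n_2}\prec\cdots$ be the nonempty nodes on a path through $S$. Each $\zeta_{n_k}$ belongs to $E$, and $\sigma_{n_{k+1}}$ extends $\sigma_{n_k}\cat\langle0,\ldots,n_k-1\rangle$. The union of the $\sigma_{n_k}$ is the required text.
\end{proof}

\section{Proper TxtBC$^\sim$-Learning}\label{general}

Fix c.e.\ sets $C\subseteq Q$ such that $C$ and $Q\setminus C$ are infinite. A set has \emph{type} $0$, $1$ or $2$ if it is a finite variant of $\emptyset$, $C$ or $Q$, respectively. We show that it is already $\Pi^1_1$-hard to decide whether a proper learner can get the type right.

As in \cite{beros}, each learner is attacked on its own part of the family. With only three types available, however, it may borrow hypotheses from the parts built for other learners. We use a tree of strategies (see \cite{soare}) to prevent this from helping.

\begin{Lemma}\label{three}
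From a computable tree $S$ one can compute a code for a u.c.e.\ family $\mathcal F_S$, all of whose members have type $0$, $1$ or $2$, and a proper learner $N$ such that:
\begin{enumerate}
\item If $T$ is a text for a member of $\mathcal F_S$ and $S$ has no path arithmetic in $T$, then on $T$ the learner $N$ almost always names a set of the same type as that member.
\item If $S$ has a path, then for every proper learner there is a text for a member of $\mathcal F_S$ on which it infinitely often names a set of a different type.
\end{enumerate}
\end{Lemma}

\begin{proof}
To give a set \emph{tag} $n$ is to replace its intersection with $[0,2n+2]$ by
$$Z_n=\{2i:i<n\}\cup\{2n+1\}.$$
To \emph{flag} a set with tag $n$ is to add $2n+2$. Neither operation changes the type. A set with tag $n$, flagged or not, includes $Z_m$ only for $m=n$. Its tag can therefore be read from a finite part of any text.

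The strategies are the \emph{nodes} $\alpha\in(\N\cup\{\infty\})^{<\N}$, and $\alpha$ works against $M_{|\alpha|}$. Effectively assign distinct tags to all nodes $\alpha$ and all pairs $(\alpha,\zeta)$, where $\zeta$ is a string. Each node $\alpha$ owns the following members of $\mathcal F_S$, whose positions are fixed in advance.
\begin{itemize}
\item The set $L_\alpha$, which is $C$ with the tag of $\alpha$.
\item For each $s$, a set $B_{\alpha,s}$. It is a finite \emph{side set} if $\alpha$ creates one at stage $s$, and otherwise it equals $L_\alpha$.
\item For each string $\zeta$, a set $H_{\alpha,\zeta}$ with the tag of $(\alpha,\zeta)$.
\end{itemize}
Let $P_\alpha$ be the set of pairs $(\sigma,\zeta)$ of strings over $L_\alpha$ such that $M_{|\alpha|}(\sigma)$ is the position assigned to $H_{\alpha,\zeta}$. Apply Lemma \ref{planting} to $L_\alpha$, $P_\alpha$ and $S$, with $A=\emptyset$, to obtain a $\Pi^0_2$ set $E_\alpha$.

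A \emph{challenge} for $\alpha$ is a pair $c=(\rho,k)$ with $\rho$ over $L_\alpha$ and $k\in\N$. Fix an effective list $c_1,c_2,\ldots$ of them. If $\alpha$ has tag $n$, let $D_c$ consist of $Z_n\cup\ct(\rho)$ and the $k^{th}$ element, in order of enumeration, of $L_\alpha\setminus(Z_n\cup\ct(\rho))$. For fixed $\rho$, the sets $D_{(\rho,k)}$ are pairwise incomparable under inclusion. Fix, uniformly, a computable text $T_c$ for $D_c$ that begins with $\rho$.

At any moment a node is either \emph{idle} or engaged in a \emph{try} at one challenge. Initially all nodes are idle. The $n^{th}$ \emph{sweep} of a node consists of tries at $c_1,\ldots,c_n$, in that order. When $\alpha$ begins a try at $c$ at stage $s$, it creates the side set $B_{\alpha,s}=D_c$, and it flags this set if the try ends. While the try lasts, all $H_{\alpha,\zeta}$ with $\ct(\zeta)=D_c$ are \emph{paused}. A set $H_{\alpha,\zeta}$ may also be \emph{frozen}, which is permanent. A position is \emph{stopped} at a given moment if it is assigned to a side set already created, or to a set that is paused or frozen at that moment.

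\medskip
\textbf{Stage $s$:} Visit nodes of lengths $0,\ldots,s$ in turn, starting at the root and passing from $\alpha$ to $\alpha\cat o$, where $o$ is the outcome of the visit. A visited node $\alpha$ acts as follows.

If $\alpha$ is idle, it begins the first try of its next sweep.

If $\alpha$ is already engaged in a try at $c_i=(\rho,k)$, it looks for the shortest $\sigma$ such that $\rho\preceq\sigma\prec T_{c_i}$, $|\sigma|\le s$, and $M_{|\alpha|}(\sigma)$ is stopped. If there is none, the try continues. Otherwise the try ends with \emph{answer} $\sigma$, and $\alpha$ does two things.
\begin{itemize}
\item If $M_{|\alpha|}(\sigma)$ is assigned to some $H_{\beta,\zeta}$ with $\beta\ne\alpha$, the code of $\beta$ exceeds $\langle\alpha,i\rangle$, and nothing has yet been frozen on behalf of $(\alpha,i)$, then it freezes $H_{\beta,\zeta}$ on behalf of $(\alpha,i)$.
\item It begins the next try of the sweep, or becomes idle if the sweep is complete.
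\end{itemize}

The outcome is $\infty$ if $\alpha$ has just completed a sweep. Otherwise the outcome is the number of tries that $\alpha$ has begun so far.

It remains to enumerate the sets $H_{\alpha,\zeta}$. Fix a computable function $q(\alpha,\zeta,s)$, nondecreasing in $s$, which is unbounded in $s$ exactly when $\zeta\in E_\alpha$. If $H_{\alpha,\zeta}$ is neither paused nor frozen at the end of stage $s$, enumerate into it the finite approximations $C_s$ and $Q_{q(\alpha,\zeta,s)}$, except on the interval reserved for its tag.

\medskip
\textbf{Verification:} Call a node \emph{infinitary} if it completes infinitely many sweeps, and \emph{finitary} otherwise. A finitary node is eventually either idle forever or engaged in one permanent try. A numerical outcome, once abandoned, is never used again. Hence each node visited infinitely often has exactly one child visited infinitely often. These nodes form the \emph{true path}. It contains every infinitary node $\beta$, and continues with $\beta\cat\infty$.

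The set $H_{\alpha,\zeta}$ is finite exactly when it is frozen or is paused by a permanent try. Otherwise it has type $2$ if $\zeta\in E_\alpha$ and type $1$ if $\zeta\notin E_\alpha$. In particular, every position of a finite set is stopped from some moment on. The rule for freezing ensures that each node owns only finitely many frozen sets.

We define $N$. It outputs $0$ until it has read a tag. On the tag of $(\alpha,\zeta)$ it names $H_{\alpha,\zeta}$. On an input $\sigma$ showing the tag of $\alpha$ it names $H_{\alpha,\sigma}$, unless the flag has appeared, in which case it names the side set created by the root at stage $0$.

This learner succeeds on every $H_{\alpha,\zeta}$ and on every flagged side set. An unflagged side set $D_c$ comes from a permanent try, so $H_{\alpha,\sigma}$ is finite as soon as $\ct(\sigma)=D_c$. On a text $T$ for $L_\alpha$, only finitely many of the sets $H_{\alpha,\sigma}$ with $\sigma\prec T$ are frozen or permanently paused. If $S$ has no path arithmetic in $T$, then only finitely many $\sigma\prec T$ lie in $E_\alpha$. This proves (1).

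For (2), suppose $S$ has a path. Let $M=M_e$, and let $\alpha$ be the node of length $e$ on the true path.

\textit{Case 1:} $\alpha$ is finitary. Since it is visited infinitely often, it has a permanent try at some $c=(\rho,k)$, and $D_c\in\mathcal F_S$. If $M$ named a finite set on some $\sigma$ with $\rho\preceq\sigma\prec T_c$, this try would end. So $M$ fails on $T_c$.

\textit{Case 2:} The strings on which $M$ names a finite set are dense over $L_\alpha$. Then $M$ fails on some text for $L_\alpha$.

\textit{Case 3:} $\alpha$ is infinitary, and there is a $\rho_0$ over $L_\alpha$ such that $M$ names no finite set on any extension of $\rho_0$ over $L_\alpha$. Let $c_i=(\rho,k)$ be a challenge with $\rho\succeq\rho_0$. We claim that $P_\alpha[\rho]$ contains a string with content $D_{c_i}$.

On an answer to $c_i$, $M$ cannot name a side set or a set that is ever frozen. In particular, nothing is frozen on behalf of $(\alpha,i)$. Thus on every answer to $c_i$ it names a currently paused set whose owner is $\alpha$ or belongs to the finite set
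$$Y=\{\beta\ne\alpha:\text{the code of $\beta$ is at most }\langle\alpha,i\rangle\}.$$
Choose $\gamma$ on the true path extending $\beta\cat\infty$ for each infinitary $\beta\in Y\cup\{\alpha\}$. Choose a stage $s$ at which $\gamma$ is visited, so late that $\alpha$ has completed $i$ sweeps and that no finitary member of $Y$ will begin or end another try. Consider the moment at which $\alpha$ finds the answer to $c_i$ in its first sweep after stage $s$. Let $\beta\in Y$.
\begin{itemize}
\item If $\beta$ is infinitary and $\beta\prec\alpha$, then it has just taken outcome $\infty$, so it is idle.
\item If $\beta$ is infinitary and $\beta\succ\alpha$, then it extends $\alpha\cat\infty$. It became idle at stage $s$ and has not been visited since.
\item If $\beta$ is finitary, then every set it has paused is paused permanently and is finite.
\end{itemize}
So the paused set named by $M$ is owned by no member of $Y$. It is therefore some $H_{\alpha,\zeta}$ with $\ct(\zeta)=D_{c_i}$, as claimed.

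Letting $k$ vary, we obtain an infinite antichain in $P_\alpha[\rho]$. Hence $P_\alpha$ is rich above $\rho_0$. By Lemma \ref{planting}, on some text for $L_\alpha$ the learner $M$ infinitely often names a set $H_{\alpha,\zeta}$ with $\zeta\in E_\alpha$. No such set has type $1$.
\end{proof}

\begin{Theorem}\label{main}
Let $\sim$ be an equivalence relation on the c.e.\ sets that contains $=^*$. Suppose there are c.e.\ sets $C\subseteq Q$ such that $\emptyset$, $C$ and $Q$ are pairwise inequivalent. Then $\PBCL(\sim)$ is $\Pi^1_1$-hard. If $\sim$ is arithmetic, then $\PBCL(\sim)$ is $\Pi^1_1$-complete.
\end{Theorem}

\begin{proof}
The sets $C$ and $Q\setminus C$ are infinite, and two members of $\mathcal F_S$ are $\sim$-equivalent exactly when they have the same type. By Lemma \ref{three}, $\mathcal F_S$ is properly TxtBC$^\sim$-learnable if and only if $S$ has no path. Now apply Theorems \ref{kleene} and \ref{upper}.
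\end{proof}

For $=^*$ and for difference of density zero, take $C$ to be the even numbers and $Q=\N$. For Turing equivalence, take $C=X\oplus\emptyset$ and $Q=X\oplus K$, where $X$ is a c.e.\ set that is neither computable nor complete.

\begin{Corollary}
Let $\sim$ be an equivalence relation on the c.e.\ sets that contains $=^*$ and has the finite sets as one of its classes. If $\sim$ has two classes, then $\PBCL(\sim)$ is $\Sigma^0_5$. Otherwise $\PBCL(\sim)$ is $\Pi^1_1$-hard.
\end{Corollary}

\begin{proof}
The first case is Theorem \ref{two}. In the second, some infinite c.e.\ set $C$ is inequivalent to $\N$, and Theorem \ref{main} applies with $Q=\N$.
\end{proof}

\section{Indexed and Class-Preserving TxtBC$^*$-Learning}

The families of Section \ref{general} need not be uniformly computable, and the argument depends on the listing. For $=^*$ we now remove each of these limitations in turn. One construction, run with two different oracles, gives both results.

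\begin{Lemma}\label{blocks}
From a computable tree $S$ one can compute an indexed family $\mathcal G^\emptyset_S$ and a u.c.e.\ family $\mathcal G^K_S$ such that:
\begin{enumerate}
\item Each family has a proper learner that TxtBC$^*$-learns it from every text $T$ such that $S$ has no path arithmetic in $T$. For $\mathcal G^\emptyset_S$, almost all sets named on such a text are also subsets of the target.
\item If $S$ has a path, then $\mathcal G^\emptyset_S$ is not properly TxtBC$^*$-learnable and $\mathcal G^K_S$ is not class-preservingly TxtBC$^*$-learnable.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $A$ be $\emptyset$ or $K$. The outputs of the opposing learners are read as positions when $A=\emptyset$ and as codes of c.e.\ sets when $A=K$. The family has one \emph{block} for each $e$, directed against $M=M_e$. We describe a block uniformly in $e$ and suppress that parameter.

The sets of the block are composed of the symbols
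$$\star,\quad y_\zeta,\quad z_x,\quad a_{\rho,k},\quad a'_{\rho,k},\quad b_{\rho,k,x},\quad u_{i,x},$$
where $\rho,\zeta$ are strings and $i,k,x$ are numbers. Code the symbols of all blocks effectively by distinct numbers, so that each symbol exceeds all entries of any string in its subscript. Let $L$ contain every symbol of the block other than the $u_{i,x}$. If $A=K$, let it also contain those $u_{i,x}$ with $x\in W_i$.

A \emph{challenge} is again a pair $c=(\rho,k)$ with $\rho$ over $L$. Fix an effective list $c_0,c_1,\ldots$ of the challenges without repetitions, write $b_{c,x}$ for $b_{\rho,k,x}$, and put
$$I_c=\{a_{\rho,j}:j<k\}\cup\{a'_{\rho,k}\},\qquad O_c=\{a'_{\rho,j}:j<k\}\cup\{a_{\rho,k}\}.$$
A string \emph{fits} $c$ if it is over $L\setminus O_c$ and its content includes $I_c$. Strings fitting $(\rho,k)$ and $(\rho,k')$ with $k<k'$ are incomparable: only the first contains $a'_{\rho,k}$, and only the second contains $a_{\rho,k}$.

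The members of the block are $L$, sets $B_{c,s}$ for each challenge $c$ and each $s\in\N$, and sets $H_\zeta$ for all strings $\zeta$. Their positions are fixed in advance.

\medskip
\textbf{Reading the learner:} If $A=\emptyset$, say that an output $h$ \emph{points to} $\zeta$ if it is the position assigned to $H_\zeta$. Call $h$ \emph{dismissed} if it is assigned to some $B_{c,s}$ or points to a string not over $L$. If $A=K$, say that $h$ points to $\zeta$ if $W_h$ omits both $\star$ and $y_\zeta$. Call $h$ dismissed if $\star\in W_h$ and $L\not\subseteq W_h$, or if $h$ points to a string not over $L$. In both cases these relations are $A$-c.e.

Let $P$ be the set of pairs $(\sigma,\zeta)$ of strings over $L$ such that $M(\sigma)$ points to $\zeta$, and let $E$ be given by Lemma \ref{planting}. Choose sets $X_\zeta$ such that $X_\zeta$ is coinfinite exactly when $\zeta\in E$. If $A=\emptyset$, then $E$ is $\Pi^0_2$ and these sets can be taken uniformly computable. If $A=K$, then $E$ is $\Pi^0_3$ and they can be taken u.c.e., since coinfiniteness of c.e.\ sets is $\Pi^0_3$-complete.

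The challenge $c=(\rho,k)$ is \emph{answered} if there is a $\sigma\succeq\rho$ over $L$ such that $M(\sigma)$ is dismissed or points to a string fitting $c$. Otherwise $c$ is \emph{open}. Being open is $\Pi^0_1(A)$, so there are uniformly computable sets $V_c$ such that $V_c$ is infinite exactly when $c$ is open. If $A=\emptyset$, we take each $V_c$ to be an initial segment of $\N$.

\medskip
\textbf{The sets $B_{c,s}$:} Define
$$J_c=L\setminus\big(O_c\cup\{b_{c,x}:x\in V_c\}\big),\qquad B_c=J_c\setminus\{b_{c,x}:V_c\subseteq[0,x]\}.$$
These sets are u.c.e., and uniformly computable if $A=\emptyset$. The set $B_c$ always omits infinitely many $b_{c,x}$. If $c$ is open then $J_c=B_c$, and otherwise $J_c=^*L$. By the coding of symbols, $\rho$ is over $B_{(\rho,k)}$.

Let $\Phi(c,s)$ say that $V_c$ is infinite and that $V_d\subseteq[0,s]$ for every challenge $d$ listed before $c$. Thus $\Phi(c,s)$ holds for some $s$ exactly when $c$ is the first open challenge. We arrange that $B_{c,s}=B_c$ if $\Phi(c,s)$ holds, and that otherwise $B_{c,s}$ is $B_c$ together with one \emph{flag} $u_{g(c,s),x}\notin L$, where $g$ is a computable injection.

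If $A=\emptyset$, then $\Phi$ is $\Pi^0_1$. Take any such $g$ with computable range, and let $x$ be the least counterexample to $\Phi(c,s)$. If $A=K$, then $\Phi$ is $\Pi^0_2$. Choose $g$ so that $\Phi(c,s)$ holds exactly when $W_{g(c,s)}=\N$, and put
$$B_{c,s}=B_c\cup\{u_{g(c,s),x}:[0,x)\subseteq W_{g(c,s)}\}.$$

\textbf{The sets $H_\zeta$:} Let $c(t)$ be the first $c$ among $c_0,\ldots,c_{t-1}$ with $V_c\not\subseteq[0,t]$, or $c_t$ if there is none. This function is $A$-computable, and it converges to the first open challenge if one exists. Assign a set $G_\zeta$ to each string $\zeta$ as follows.
\begin{itemize}
\item If $\zeta$ is not over $L$ and its first entry outside $L$ has the form $u_{g(c,s),x}$, let $G_\zeta=B_{c,s}$. For any other $\zeta$ not over $L$, let $G_\zeta=B_{c_0,0}$.
\item If $\zeta$ fits $c(|\zeta|)$, let $G_\zeta=J_{c(|\zeta|)}$.
\item Otherwise, let $G_\zeta=L$.
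\end{itemize}
If $A=\emptyset$, these sets are uniformly computable, and we put $G'_\zeta=G_\zeta$. If $A=K$, a code for $G_\zeta$ is the limit of a computable sequence $h(\zeta,s)$, and we put $G'_\zeta=\bigcup_sW_{h(\zeta,s),s}$. In both cases $G'_\zeta=^*G_\zeta$. Let $H_\zeta$ consist of the $a$-, $a'$-, $b$- and $u$-symbols of the block that lie in $G'_\zeta$, together with
$$\{y_\xi:\xi\ne\zeta\}\cup\{z_x:x\in X_\zeta\}.$$
This completes the construction. All members are infinite, and members of different blocks are disjoint.

\medskip
\textbf{Verification:} The learner for (1) reads the block from the first datum. On input $\sigma$ it names $H_\sigma$ if $\star$ has appeared. Otherwise it names $H_\xi$ for the least $\xi$ such that $y_\xi$ has not appeared. On any text for a set $H_\zeta$ it converges to the position of that set.

Now let $T$ be a text for $L$ or for some $B_{c,s}$. We check that $G_\sigma$ is a cofinite subset of the target for almost all $\sigma\prec T$. If the target has a flag, then $G_\sigma$ equals the target once the flag appears. If the target is $B_c$ for the first open challenge $c$, then eventually $\sigma$ fits $c=c(|\sigma|)$, and $G_\sigma=J_c=B_c$. If the target is $L$ and there is a first open challenge $c$, then an element of $O_c$ appears in $T$, and eventually $G_\sigma=L$. If the target is $L$ and no challenge is open, then every $J_c$ is a cofinite subset of $L$.

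For $\sigma\notin E$ we have $H_\sigma=^*G_\sigma$, and if $A=\emptyset$ we always have $H_\sigma\subseteq G_\sigma$. Hence (1) follows from Lemma \ref{planting}(1).

For (2), suppose $S$ has a path. Say that $M$ \emph{errs} when it does not name a member of the family that is a finite variant of the target. Among outputs that name members of the block, the dismissed ones are those for the sets $B_{c,s}$ and for the sets $H_\zeta$ with $\zeta$ not over $L$. All these sets omit infinitely many $b$-symbols. So every dismissed output is an error for $L$.

\textit{Case 1:} There is a first open challenge $c=(\rho,k)$. Then $B_c$ is a member. Let $\sigma\succeq\rho$ be over $B_c$, and suppose $M(\sigma)$ names a member $H=^*B_c$. This member belongs to the block and omits infinitely many $b_{c,x}$, so it is not $L$. As $c$ is open, $M(\sigma)$ is not dismissed. It therefore points to some $\zeta$ over $L$ with $H=H_\zeta$. Now $G_\zeta$ is $L$ or is $J_d$ for a challenge $d$ that $\zeta$ fits, and $G_\zeta$ omits infinitely many $b_{c,x}$. Thus $\zeta$ fits $c$, contradicting that $c$ is open. So $M$ errs on every extension of $\rho$ over $B_c$.

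\textit{Case 2:} The strings on which the output of $M$ is dismissed are dense over $L$. Then $M$ errs infinitely often on some text for $L$.

\textit{Case 3:} Every challenge is answered, and there is a $\rho_0$ over $L$ such that no output of $M$ on an extension of $\rho_0$ over $L$ is dismissed. For every $\rho\succeq\rho_0$ over $L$ and every $k$, the set $P[\rho]$ then contains a string fitting $(\rho,k)$. Hence $P$ is rich above $\rho_0$. By Lemma \ref{planting}(2), on some text for $L$ infinitely many outputs of $M$ point to strings $\zeta\in E$. If such an output names a member of the block, it names $H_\zeta$, which omits infinitely many $z_x$. So all these outputs are errors.
\end{proof}

\begin{Theorem}\label{star}
$\IBCL(=^*)$ and $\CBCL(=^*)$ are $\Pi^1_1$-complete. So is $\IBCL(R)$, where $R(H,L)$ means that $H\subseteq L$ and $L\setminus H$ is finite.
\end{Theorem}

\begin{proof}
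A proper learner becomes class-preserving when its outputs are converted to codes, and a learner for $R$ is a learner for $=^*$. By Lemma \ref{blocks}, in each of the three cases the relevant family is learnable if and only if $S$ has no path. Apply Theorems \ref{kleene} and \ref{upper}.
\end{proof}

\begin{Corollary}\label{cons}
The following hold for each criterion in Theorems \ref{main} and \ref{star}, among families of the kind considered there.
\begin{enumerate}
\item Learnability is not equivalent to any $\Sigma^1_1$ condition on the family. In particular, it is not equivalent to the existence of an assignment of finite tell-tale sets, effective or not, satisfying an arithmetic condition.
\item There is an unlearnable family that a single learner of the required kind learns from all hyperarithmetic texts.
\end{enumerate}
\end{Corollary}

\begin{proof}
No $\Pi^1_1$-hard set is $\Sigma^1_1$, which gives (1). For (2), apply Lemma \ref{three} or Lemma \ref{blocks} to a computable tree that has a path but no hyperarithmetic path.
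\end{proof}

\section{Conclusion}

Proper behaviorally correct learning has a $\Sigma^0_5$ index set for every fixed bound on the number of errors. Once all finite errors are forgiven the index set is $\Pi^1_1$-complete, and it stays $\Pi^1_1$-hard under every coarser tolerance that separates three nested c.e.\ sets $\emptyset\subseteq C\subseteq Q$. In these cases the quantifier over all texts in Gold's definition is essential.

Two questions remain. Theorem \ref{two} shows that some separation hypothesis is needed in Theorem \ref{main}, but we have not classified all tolerances that fail ours. Also, our theorem for general tolerances concerns learners confined to the given listing. We do not know whether behaviorally correct learning up to Turing equivalence remains $\Pi^1_1$-complete when hypotheses may be arbitrary c.e.\ sets.

\end{document}
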